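# Generic Linear Convergence of Robust Multidimensional Scaling to Strict Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**—The robust multidimensional scaling (RMDS) algorithm of Forero and Giannakis alternates soft-thresholding of residuals with a SMACOF step. Its limit points were claimed to be local minima of an $\ell_1$-regularized stress. This work shows that the claim can fail on an open set of initializations, and proves a stronger conclusion for almost all data. Consider at least five objects, embedded in at least two dimensions. For almost all dissimilarities, pair-wise thresholds and initializations, RMDS fixes its outlier set in finite time and converges linearly to a local minimum that is strict up to rigid motions. The same holds for every common threshold, provided that the limit flags no outlier or is held rigid by the retained pairs. An example shows that some such proviso is needed. As a special case, unmodified SMACOF converges linearly to a strict local minimum of the raw stress for almost all data and initializations. The main obstacle is that the iteration can collapse open sets onto null sets. It is overcome by continuing the trajectories analytically in the data.

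**Index Terms**—Linear convergence, majorization-minimization, multidimensional scaling, robustness, saddle points, SMACOF.

## I. INTRODUCTION

Multidimensional scaling (MDS) places $N$ objects in $\mathbb R^p$ so that their distances reproduce given dissimilarities. Its standard solver, SMACOF, decreases the least-squares raw stress by majorization [2]. To cope with corrupted data, Forero and Giannakis attached an $\ell_1$-penalized outlier variable to each dissimilarity, which led to the RMDS algorithm [1]. Their main convergence result states that the limit points of RMDS form a connected set of usable local minima [1, Prop. 3]. It gives neither a single limit nor a rate. Its proof also infers local minimality from first-order conditions [1, Lemma 3], which saddle points satisfy too.

A similar gap exists for SMACOF. De Leeuw proved that its accumulation points are stationary [2], and that local minima have no coincident points [3]. He also identified the linear rate near a minimum that is assumed nondegenerate [4], [5]. Convergence of the whole sequence to a critical point follows from Łojasiewicz-type arguments [6], [7]; see [8] for an inertial variant. Gur and Sabach gave an additional procedure for escaping nondifferentiable saddles, and a necessary condition for local optimality [9]. A recent robust variant of SMACOF comes with convergence of its cost values [10]. Global guarantees exist for a different algorithm under incoherence and sparsity assumptions [11], and for the squared stress with exact distances [12], [13]. None of these results shows that SMACOF or RMDS reaches a local minimum on general dissimilarities.

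Generic saddle-avoidance theorems [14]–[17] do not close the gap. They require preimages of null sets under the iteration to be null. A step of RMDS that flags no outlier is invariant to scaling, so it maps an open set into a hypersurface. A trajectory may take such steps at several separate times, and a further dimension could be lost each time. The iteration is also discontinuous where points coincide, and only piecewise smooth elsewhere.

The approach taken here treats the dissimilarities as variables alongside the initialization. Section II sets up the iteration. Section III states the main theorem and reduces it to two facts: limits are generically nondegenerate, and trajectories generically avoid saddles. The second rests on showing that all algebraic branches of a trajectory belong to one connected complex manifold. Section IV gives counterexamples, and Section V concludes.

The contributions are: (i) almost-everywhere linear convergence of RMDS to strict local minima, with finite identification of the outlier set and no assumption on the number or size of the outliers; (ii) the corresponding unconditional result for SMACOF; and (iii) explicit examples that disprove [1, Prop. 3] as stated and show why the new theorem needs its qualifications.

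*Notation:* $E$ is the set of the $N_0=N(N-1)/2$ pairs of objects. For $e=\{n,m\}$ with $n<m$, the vector $a_e\in\mathbb R^N$ has entry $1$ at $n$, $-1$ at $m$, and zeros elsewhere. Matrices carry the Frobenius inner product and norm, and $\mathcal X:=\{X\in\mathbb R^{p\times N}:X1_N=0\}$. The terms "null" and "almost every" (a.e.) refer to Lebesgue measure.

## II. BACKGROUND AND PROBLEM STATEMENT

### A. The RMDS iteration

For $X=[x_1,\dots,x_N]$, let $d_e(X):=\|Xa_e\|$. Let $R_e(X):=Xa_ea_e^T/d_e(X)$, with $R_e(X):=0$ if $d_e(X)=0$. Call $X$ *usable* if every $d_e(X)$ is positive. Given dissimilarities $\delta_e>0$ and penalties $\lambda_e=2\tau_e>0$, the cost is

$$f(O,X):=\sum_{e\in E}\big[\delta_e-d_e(X)-o_e\big]^2+\sum_{e\in E}\lambda_e|o_e|. \tag{1}$$

In [1], all $\lambda_e$ equal a common $\lambda$. The minimizer $O(X)$ over $O$ soft-thresholds each residual $\delta_e-d_e(X)$ at level $\tau_e$. Hence $\delta_e-o_e(X)=c_e(d_e(X))$, where

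$$c_e(d):=\operatorname{median}\{d-\tau_e,\ \delta_e,\ d+\tau_e\}>0 .$$

With this notation, RMDS [1, Alg. 1] reads

$$O^{(t+1)}=O(X^{(t)}),\qquad X^{(t+1)}=T(X^{(t)}),\qquad T(X):=\frac1N\sum_e c_e(d_e(X))R_e(X). \tag{2}$$

SMACOF is obtained by replacing $c_e$ with $\delta_e$. Only differences of columns enter (2), so one may take $X^{(0)}\in\mathcal X$.

### B. Reduced cost and outlier patterns

Every $V\in\mathcal X$ satisfies

$$\sum_e\|Va_e\|^2=N\|V\|^2 . \tag{3}$$

The reduced cost $F(X):=f(O(X),X)/(2N)$ can therefore be written on $\mathcal X$ as

$$F(X)=F(0)+\tfrac12\|X\|^2-\Phi(X),\qquad \Phi(X):=\frac1N\sum_e\int_0^{d_e(X)}c_e(y)\,dy .$$

Each $c_e$ is positive and nondecreasing, so $\Phi$ is convex and $T(X)\in\partial\Phi(X)$. The subgradient inequality gives

$$F(T(X))\le F(X)-\tfrac12\|T(X)-X\|^2 . \tag{4}$$

A *pattern* is a vector $s\in\{-1,0,1\}^E$. Put $c_e^s(d):=\delta_e$ if $s_e=0$, and $c_e^s(d):=d+s_e\tau_e$ otherwise. Replacing $c_e$ by $c_e^s$ defines $T_s$ and, up to a constant, $F_s$. Both are analytic at usable configurations, where $T_s=\mathrm{Id}-\nabla F_s$. They depend only on the *active parameters* $b_e$, defined as $\delta_e$ if $s_e=0$ and as $\tau_e$ otherwise.

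If $s$ is the sign pattern of $O(X)$, then $T(X)=T_s(X)$. This equality extends to a neighborhood of $X$ when no residual equals $\pm\tau_e$. With $\Omega:=\sum_e(1-c_e^s/d_e)a_ea_e^T$, differentiation yields

$$N\nabla F_s=X\Omega,\qquad N\langle V,\nabla^2F_s\,V\rangle=\operatorname{Tr}(V\Omega V^T)+\sum_e\Big(\frac{c_e^s}{d_e}-|s_e|\Big)\langle R_e,V\rangle^2 . \tag{5}$$

The existence of a limit is an instance of known results on difference-of-convex programming [6]. A short proof is given in Appendix A.

**Proposition 1.** *For all data and every initialization, $(O^{(t)},X^{(t)})$ converges to a point $(\bar O,\bar X)$ with $\bar O=O(\bar X)$.*

## III. CONVERGENCE TO STRICT LOCAL MINIMA

The main result is stated first (Section III-A). Its two ingredients follow (Sections III-B and III-C), and are then combined (Section III-D).

### A. Main result

The pairs *retained* at $X$ are $I(X):=\{e:|\delta_e-d_e(X)|<\tau_e\}$. A set $J\subseteq E$ *braces* $X$ if the only $V\in\mathcal X$ with $\langle R_e(X),V\rangle=0$ for all $e\in J$ are the rotations $V=AX$, $A^T=-A$. This is infinitesimal rigidity [18], and it can be checked by a rank computation.

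A run of (2) is called *regular* if it has the following three properties.

- **(R1)** $\bar X$ is usable, and $|\delta_e-d_e(\bar X)|\ne\tau_e$ for all $e$. In particular, $O^{(t)}$ has the support and signs of $\bar O$ for all large $t$.
- **(R2)** There is $\kappa>0$ such that, for $(O,X)$ near $(\bar O,\bar X)$ with $X\in\mathcal X$,
$$f(O,X)\ge f(\bar O,\bar X)+\kappa\Big(\|O-\bar O\|^2+\min_{Q^TQ=I}\|X-Q\bar X\|^2\Big).$$
- **(R3)** There are $K>0$ and $\mu\in(0,1)$ such that $\|O^{(t)}-\bar O\|+\|X^{(t)}-\bar X\|\le K\mu^t$.

**Theorem 1.** *Let $N\ge5$ and $2\le p<N$.*

*(a) For a.e. $(\delta,(\lambda_e)_{e\in E},X^{(0)})$, the RMDS run is regular.*

*(b) Fix any common penalty $\lambda>0$. For a.e. $(\delta,X^{(0)})$, the RMDS run is regular provided that $\bar O=0$ or that $I(\bar X)$ braces $\bar X$.*

*(c) For a.e. $(\delta,X^{(0)})$, SMACOF converges linearly to a usable local minimum of the raw stress, with quadratic growth modulo rigid motions.*

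**Remark 1.** *(Random data)* Suppose that the dissimilarities have a joint density, as when continuous noise is added to arbitrary outliers. Draw $X^{(0)}$ independently from a density. Draw each $\lambda_e$ once, independently and uniformly from an arbitrarily short interval around the desired $\lambda$. By (a), the run is regular with probability one. The cost of an iteration is unchanged.

To treat (a) and (b) together, let $\theta=(\delta,\tau)$. Here $\tau$ ranges either over all positive vectors (*separate thresholds*) or over the half-line of constant positive vectors (*common threshold*). A limit is *admissible* if the thresholds are separate, if $\bar O=0$, or if $I(\bar X)$ braces $\bar X$.

### B. Nondegeneracy of the limit

Critical points with coincident columns exist for all data; $X=0$ is one. A limit of usable iterates, however, satisfies one more equation than criticality requires, and this makes coincidences nongeneric. The next result, proved in Appendix B, combines this observation with Sard's theorem as used in [19], and with a dimension count in the spirit of [20].

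**Proposition 2.** *For a.e. $\theta$ the following holds. If all iterates of a run are usable and its limit is admissible, then (R1) holds and*

$$\ker\nabla^2F(\bar X)=\{A\bar X:A^T=-A\}.$$

### C. Avoidance of saddle points

Fix patterns $s^0,s^1,\dots$, and let $I_j:=\{e:s_e^j=0\}$. By (3), the recursion $X_{j+1}=T_{s^j}(X_j)$ is

$$X_{j+1}=X_j+\frac1N\sum_{e\in I_j}\Big(\frac{\delta_e}{\ell_{e,j}}-1\Big)X_ja_ea_e^T+\frac1N\sum_{e\notin I_j}\frac{\tau_e}{\ell_{e,j}}X_ja_ea_e^T, \tag{6}$$

where $\ell_{e,j}=d_e(X_j)$ for $e\in I_j$, and $\ell_{e,j}=s_e^jd_e(X_j)$ otherwise.

Now let $\omega=(\theta,X_0)$ be complex, and put $q(z):=z^Tz$. Allow the *root* $\ell_{e,j}$ to be any nonzero solution of $\ell_{e,j}^2=q(X_ja_e)$. Let $\mathcal M_t$ be the set of all $\omega$ together with all such choices of roots for $j<t$. This is a complex manifold on which $\omega$ is a local coordinate and $X_t$ is holomorphic. The central step is the following lemma, proved in Appendix C.

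**Lemma 1.** *If $N\ge5$ and $p\ge2$, then $\mathcal M_t$ is connected for every $t$ and all sets $I_0,\dots,I_{t-1}$.*

A rank condition on (6) thus holds almost everywhere once it holds at a single point of $\mathcal M_t$. That point need not be an actual run of RMDS. Appendix D constructs one and obtains the next result.

**Proposition 3.** *Fix $s^0,\dots,s^{k-1}$ and $h\in E$. For a.e. real $\omega$ such that $X_0,\dots,X_{k-1}$ are usable, $X_k$ is usable and both*

$$\Big[\frac{\partial X_k}{\partial X_0},\ X_k\Big]\qquad\text{and}\qquad\Big[\frac{\partial X_k}{\partial X_0},\ \frac{\partial X_k}{\partial\delta_h}\Big] \tag{7}$$

*have range $\mathcal X$.*

At most one dimension is therefore lost, however many scale-invariant steps occur, and any single dissimilarity restores it. If the limit flags a pair $h$, the dynamics near the limit do not involve $\delta_h$, so $\delta_h$ acts as an extra initial condition. If the limit flags no pair, the scale plays that role. Appendix E makes this precise.

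**Proposition 4.** *For a.e. $(\theta,X^{(0)})$, all iterates are usable, and (R1) implies $\nabla^2F(\bar X)\succeq0$.*

### D. Proof of Theorem 1

The last ingredient is the standard local analysis near a nondegenerate manifold of minima; see, e.g., [21].

**Lemma 2.** *Let $F$ be smooth near a usable $\bar X$, and let $\mathcal C\ni\bar X$ be a smooth manifold of critical points. Suppose that $\nabla^2F(\bar X)\succeq0$, with kernel equal to the tangent space of $\mathcal C$. Then $F(X)-F(\bar X)\ge\kappa\operatorname{dist}(X,\mathcal C)^2$ near $\bar X$ for some $\kappa>0$. Every run that comes close enough to $\bar X$ converges linearly to a point of $\mathcal C$.*

*Proof:* Near $\bar X$, the function $F$ is constant on $\mathcal C$, and its Hessian is uniformly positive definite on the normal spaces. Taylor expansion along normals gives the growth bound, and also $F-F(\bar X)\le K\|\nabla F\|^2$ for some $K\ge1$.

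Since $T=\mathrm{Id}-\nabla F$, (4) shows that each step multiplies $F-F(\bar X)$ by at most $1-1/(2K)$. It also shows that the step length is at most $[2(F-F(\bar X))]^{1/2}$. The lengths are thus bounded by a geometric series, whose sum is small if the run starts close to $\bar X$. Such a run stays in the neighborhood and converges linearly. Its limit lies in $\mathcal C$ by the growth bound. ∎

By Propositions 2 and 4, for a.e. $(\theta,X^{(0)})$ an admissible limit satisfies (R1) and the hypotheses of Lemma 2, with $\mathcal C=\{Q\bar X:Q^TQ=I\}$. The map $O(\cdot)$ is Lipschitz and invariant under orthogonal transformations, and

$$f(O,X)\ge2NF(X)+\sum_e[o_e-o_e(X)]^2 .$$

Properties (R2) and (R3) follow. This proves (a), and it proves (b) for a.e. $\lambda$.

Scaling $(\delta,\lambda,X^{(0)})$ by a positive number scales the whole run. The exceptional sets for different $\lambda$ are thus dilates of each other, so (b) holds for every $\lambda$.

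Finally, a SMACOF run is bounded. For every large enough integer $\lambda$, it coincides with an RMDS run in which $O^{(t)}\equiv0$. Applying (b) to all integers $\lambda$ gives (c). ∎

## IV. COUNTEREXAMPLES

The exceptional initializations cannot be removed from Theorem 1, because $X=0$ is always a fixed point and is never a local minimum. This section shows that neither the exceptional data (Section IV-A) nor the proviso in (b) (Section IV-B) can be removed.

### A. A saddle that attracts an open set

Let $N=5$, $p=3$ and $\lambda\ge1$. For distinct $n,m\le3$, set

$$\delta_{nm}=\tfrac{59}{63}\sqrt3,\qquad\delta_{n4}=\tfrac{25}{21},\qquad\delta_{n5}=\sqrt2,\qquad\delta_{45}=1 . \tag{8}$$

**Proposition 5.** *For the data (8), there is a nonempty open set of initializations from which RMDS and SMACOF converge sublinearly to a point that is not a local minimum.*

The proof is in Appendix F. Thus [1, Prop. 3] fails with positive probability even under Gaussian initialization.

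### B. Flat minima under a common threshold

With a common threshold, the forces exerted on an object by its flagged pairs can cancel exactly, and the cancellation can survive perturbations of the data. Appendix G uses this to prove the following.

**Proposition 6.** *Let $N=5$ and $p=2$, and fix a common $\lambda>0$. For every $\delta$ in a nonempty open set, a nonempty open set of initializations leads to local minima that are not strict modulo rigid motions.*

## V. CONCLUSIONS

The claim that RMDS always ends at a local minimum was shown to be false. It was replaced by an almost-everywhere theorem that also yields strictness, a linear rate, and finite identification of the outlier set. The theorem covers SMACOF without modification.

The result concerns local optimality, and its constants depend on the run. The assumption $N\ge5$ enters only in Step 1 of Appendix C. Smaller $N$, the case $p=1$, missing data, and the structured algorithm of [1] were not treated. For a common threshold and a limit that is not admissible, Proposition 4 gives second-order stationarity whenever (R1) holds. Whether such limits are almost always local minima is left open.

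## APPENDIX A
## PROOF OF PROPOSITION 1

Since $F$ is coercive on $\mathcal X$, (4) shows that the iterates are bounded and that their increments tend to zero. Let $\Psi(X):=\Phi^*(X)-\frac12\|X\|^2$, where $\Phi^*$ is the convex conjugate. This function is proper, lower semicontinuous and semialgebraic.

From $X^{(t)}\in\partial\Phi^*(X^{(t+1)})$ one obtains, for $t\ge1$,

$$\Psi(X^{(t+1)})+\tfrac12\|X^{(t+1)}-X^{(t)}\|^2\le\Psi(X^{(t)}),\qquad X^{(t)}-X^{(t+1)}\in\partial\Psi(X^{(t+1)}).$$

If a subsequence tends to $\bar X$, then $\bar X\in\partial\Phi(\bar X)$. Along that subsequence,

$$\Phi^*(X^{(t+1)})=\langle X^{(t)},X^{(t+1)}\rangle-\Phi(X^{(t)})\to\Phi^*(\bar X).$$

By [7, Thm. 2.9], these three properties (sufficient decrease, a subgradient bounded by the step, and a cluster point at which the values converge) imply convergence of the sequence for any proper lower semicontinuous semialgebraic function. Continuity of $O(\cdot)$ completes the proof. ∎

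## APPENDIX B
## PROOF OF PROPOSITION 2

Assign a pattern $s$ and a set $J$ to the limit as follows.

- For a common threshold with $\bar O=0$, take $s=0$ and $J=E$.
- Otherwise, take $s_e=0$ on $I(\bar X)$ and $s_e=\operatorname{sgn}(\delta_e-d_e(\bar X))$ elsewhere. Take $J=E$ for separate thresholds and $J=I(\bar X)$ for a common one.

In each case $c_e^s=c_e$ at $\bar X$, and the parameters $b_e$, $e\in J$, are distinct coordinates of $\theta$.

Let $C:=\{e:d_e(\bar X)=0\}$ and $r:=\operatorname{rank}\bar X$. After a rotation, $\bar X$ lies in the subspace $\mathcal X_r\subseteq\mathcal X$ of matrices supported on the first $r$ rows. These are identified with $r\times N$ matrices.

The set $J\setminus C$ braces $\bar X$ within $\mathcal X_r$. For $J\ne E$ this follows from admissibility. For $J=E$, the equations $\langle R_e,V\rangle=0$ give $a_e^T\bar X^TVa_e=0$ for all $e$. Hence $\bar X^TV+V^T\bar X=0$, and full row rank forces $V=A\bar X$ with $A$ skew-symmetric.

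There are finitely many choices of $(r,s,C,J)$, so fix one.

*Step 1: the limit equation.* Define

$$G(X):=X-\frac1N\sum_{e\notin C}c_e^s(d_e(X))R_e(X),\qquad\rho(Z):=\frac1N\sum_{e\in C}c_e(0)\|Za_e\| .$$

Let $\mathcal V:=\{X\in\mathcal X_r:Xa_e=0\text{ for }e\in C\}$, with orthogonal complement $\mathcal V^\perp$ in $\mathcal X_r$. Then $\rho$ is a norm on $\mathcal V^\perp$. Let $\mathcal S\subseteq\mathcal V^\perp$ be the unit sphere of its dual norm if $C\ne\emptyset$, and let $\mathcal S:=\{0\}$ otherwise. The claim is that $G(\bar X)\in\mathcal S$.

By (2), $G(\bar X)$ is the limit of $G_t:=N^{-1}\sum_{e\in C}c_e(0)R_e(X^{(t)})$. This settles the case $C=\emptyset$.

If $C\ne\emptyset$, then $\langle G_t,Z\rangle\le\rho(Z)$ for all $Z\in\mathcal X$, with equality at $Z=X^{(t)}$. Usability gives $\rho(X^{(t)})>0$. Hence $G_t$, and so also $G(\bar X)$, is orthogonal to $\{\rho=0\}$ and has dual norm one in dimension $p$. In particular $r\ge1$. Moreover, $G(\bar X)\in\mathcal X_r$, and deleting rows does not increase $\rho$. Its dual norm in dimension $r$ is therefore also one.

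*Step 2: coincidences and degeneracy within $\mathcal X_r$.* Freeze all parameters except $b=(b_e)_{e\in J\setminus C}$. This fixes $\mathcal S$. Let $\mathcal Z$ be the set of $(X,b)$ such that $X\in\mathcal V$ has rank $r$, has coincidence set exactly $C$, is braced in $\mathcal X_r$ by $J\setminus C$, and satisfies $G(X)\in\mathcal S$.

The set $\mathcal Z$ is semialgebraic, hence a finite union of smooth manifolds. By Sard's theorem, a.e. $b$ is a regular value of the projection from each of them. Take $(X,b)\in\mathcal Z$ with such a $b$.

If $C=\emptyset$, put $\mathcal W:=\{0\}$. Otherwise choose $0\ne Z\in\mathcal V^\perp$ with $\langle G(X),Z\rangle=\rho(Z)$, and put $\mathcal W:=\mathcal V^\perp\cap Z^\perp$. Because $G(X)$ maximizes $\langle\cdot,Z\rangle$ over $\mathcal S$, every smooth curve in $\mathcal S$ through $G(X)$ has its velocity there in $\mathcal W$.

For each $e\in J\setminus C$, some curve in $\mathcal Z$ through $(X,b)$ has $b$-velocity equal to the $e$th unit vector. Differentiating $G$ along it gives

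$$R_e(X)\in DG(X)\mathcal V+\mathcal W .$$

Rotations preserve $\mathcal S$, so $DG(X)$ maps the $\binom r2$-dimensional space $\{AX\}\subseteq\mathcal V$ into $\mathcal W$. By bracing, the matrices $R_e(X)$ span a space of dimension $\dim\mathcal X_r-\binom r2$. Therefore

$$\dim\mathcal X_r-\tbinom r2\le\dim\mathcal V-\tbinom r2+\dim\mathcal W .$$

If $C\ne\emptyset$, then $\dim\mathcal V+\dim\mathcal W=\dim\mathcal X_r-1$, a contradiction. So $C=\emptyset$. Then $DG=\nabla^2F_s$ has all $R_e$, $e\in J$, in its range, and its kernel on $\mathcal X_r$ consists of the rotations.

The set of $\theta$ for which these conclusions fail is semialgebraic and has null sections. It is therefore null.

*Step 3: residuals at the threshold.* By Step 2, for a.e. active parameters the critical points under consideration form isolated orbits, hence countably many. In the first case of the assignment, these orbits do not depend on the common $\tau$. An equality $|\delta_e-d_e|=\tau$ then confines $\tau$ to a countable set.

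In the second case, an equality $|\delta_e-d_e|=\tau_e$ requires $s_e\ne0$. The orbits then do not depend on $\delta_e$, which is confined to a countable set. Fubini's theorem gives (R1) for a.e. $\theta$.

*Step 4: the remaining rows.* Suppose that $r<p$. Since $r<N-1$, there is a centered row vector outside the row space of $\bar X$. Placed in row $r+1$, it shows that no set braces $\bar X$ in $\mathcal X$. Hence $J=E$.

Regard $P:=\bar X^T\bar X$ and $\Omega$ as symmetric operators on $1_N^\perp$. By (5), $P\Omega=0$, so they have a common eigenbasis and disjointly supported eigenvalues. If they share a null vector, they have at most $N-2$ nonzero eigenvalues in total. Such pairs $(P,\Omega)$ are covered by finitely many smooth families of dimension $\binom{N-1}2+N-2=N_0-1$.

The $N_0$ active parameters are smooth functions of $(P,\Omega)$, through $d_e^2=a_e^TPa_e>0$ and $c_e^s=d_e(1+\Omega_{nm})$ for $e=\{n,m\}$. A shared null vector therefore occurs only for a null set of parameters.

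Outside that set, the kernel of $\Omega$ on $1_N^\perp$ is the row space of $\bar X$. By (5), the Hessian splits into its restriction to $\mathcal X_r$ and one copy of $\Omega/N$ for each remaining row. Its kernel is thus $\{A\bar X:A^T=-A\}$. ∎

## APPENDIX C
## PROOF OF LEMMA 1

The proof is by induction on $t$, starting from the vector space $\mathcal M_0$. Suppose that $\mathcal M_t$ is connected. Let $\mathcal M_t'$ be the subset on which all $q(X_ta_e)$ are nonzero. If nonempty, it is the complement of a proper analytic subset, and so it is connected.

The manifold $\mathcal M_{t+1}$ covers $\mathcal M_t'$, and its fiber consists of the sign choices for the new roots. It suffices to find, for each pair $e$, a loop in $\mathcal M_t'$ along which $q(X_ta_e)$ has odd winding number and every other $q(X_ta_h)$ has winding number zero. Lifting this loop reverses only $\ell_{e,t}$. Base points are immaterial because sign changes commute.

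The loop will use a common threshold $\tau$, so it serves in both settings. Since (6) commutes with translations, configurations need not be centered. Write

$$e=\{1,2\},\qquad z_j:=X_ja_e,\qquad\beta:=2/N,$$

and let $x_n^j$ be the columns of $X_j$. Call a pair *adjacent* if it shares exactly one object with $e$. Let $k\in\{0,\dots,t\}$ be the least index such that $I_k,\dots,I_{t-1}$ contain no adjacent pair. If $k>0$, relabel so that $\{1,3\}\in I_{k-1}$.

*Step 1: a real trajectory with $\tau=0$.* Take distinct points $Y=[y_1,\dots,y_N]$, and set $\delta_h=d_h(Y)$ for all $h$. Let $Y'$ agree with $Y$, except that

$$y_1'=y_1-\beta(y_1-y_3),\qquad y_3'=y_3+\beta(y_1-y_3).$$

Roots are taken positive unless stated otherwise. If $k>0$, start from $X_0=Y$ and reverse the single root $\ell_{\{1,3\},k-1}$. Then $X_0=\dots=X_{k-1}=Y$ and $X_k=Y'$. If $k=0$, start from $X_0=Y'$.

From time $k$ to time $t$, objects $3,\dots,N$ evolve independently of objects 1 and 2. Each of these steps fixes $(y_3,\dots,y_N)$. Its Jacobian there has the form $\mathrm{Id}-N^{-1}\sum_hR_h\langle R_h,\cdot\rangle$, which has norm at most one by (3).

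Take $y_3=0$, fix distinct nonzero $y_4,\dots,y_N$, and let $\|y_1\|=\varepsilon$. Then

$$\|x_n^j-y_n\|\le\beta\varepsilon+O(\varepsilon^2)\quad(n\ge3,\ k\le j\le t),\qquad\|y_1'\|=(1-\beta)\varepsilon .$$

Since $N\ge5$, one has $1-\beta>\beta$. Fix $\varepsilon>0$ so small that $y_1',x_3^j,\dots,x_N^j$ are distinct for each such $j$.

*Step 2: making objects 1 and 2 meet.* Let $\nu$ be the number of $j\in\{k,\dots,t-1\}$ with $e\in I_j$. If $\nu=0$, take $y_2=y_1'$ and $m:=k$.

If $\nu>0$, let $m-1$ be the last such $j$, and choose $\ell_{e,j}=-\|z_j\|$ at each of these $\nu$ steps. Such a step preserves the midpoint of objects 1 and 2, and gives

$$z_{j+1}=\big[(1-\beta)\|z_j\|-\beta\delta_e\big]\,z_j/\|z_j\| .$$

The other steps from time $k$ on do not move these two objects. Put $\gamma:=(1-\beta)^{-\nu}-1$ and $\chi(y):=\|y_1'-y\|-\gamma\|y_1-y\|$. The zero set $\mathcal A$ of $\chi$ is a sphere or hyperplane of dimension $p-1\ge1$. It omits $y_1'$, and $\nabla\chi\ne0$ on it. For $y_2$ on or near $\mathcal A$, one has $z_j\ne0$ for $k\le j<m$, and

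$$z_m=(1-\beta)^\nu\chi(y_2)\,z_k/\|z_k\| . \tag{9}$$

Choose $y_2\in\mathcal A$, distinct from the other $y_n$, so that:

1. objects 1 and 2 meet no other object at times $k,\dots,t$;
2. $x_3^{m-1}$ is off the line through $y_1'$ and $y_2$;
3. $x_3^{t-1}$ is not equidistant from $y_1'$ and $y_2$.

Such a choice exists. Indeed, $x_1^j=(1-\eta_j)y_1'+\eta_jy_2$ and $x_2^j=\eta_jy_1'+(1-\eta_j)y_2$, where $\eta_j\in[0,\frac12]$ does not depend on $y_2\in\mathcal A$. By Step 1, condition 1 excludes only finitely many points. Conditions 2 and 3 exclude a line and a sphere through $y_1'$. Since $y_1'\notin\mathcal A$, each meets $\mathcal A$ in a set of lower dimension.

For either case of $\nu$, the only coincidences on this base trajectory are $z_j=0$ for $m\le j\le t$. The root of $e$ is not needed at steps $m\le j<t$, because $e\notin I_j$ and $\tau=0$.

*Step 3: switching on the threshold.* Let $\tau>0$ be small. Replace $y_2$ by $y_2+\tau(\alpha v+v_0)$, where $v,v_0$ are real vectors and $\alpha$ ranges over a compact subset of $\mathbb C$. Continue $\delta=d(Y)$ and all nonzero roots analytically. Then $z_m$ is holomorphic in $(y_2,\tau)$ and is real for real arguments. Hence

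$$z_m=\tau(\alpha u+w)+O(\tau^2),\qquad u,w\in\mathbb R^p . \tag{10}$$

If $m<t$, let $g$ be the unit vector from $x_3^{t-1}$ to $x_1^{t-1}=x_2^{t-1}$ on the base trajectory. One can arrange that

$$\|u\|=1,\qquad 0\ne w\perp u,\qquad\text{and}\qquad g^Tu\ne0\ \text{ if }m<t . \tag{11}$$

For $\nu=0$, one has $z_m=y_1'-y_2$ at $\tau=0$, so $u$ and $w$ can be prescribed freely through $v$ and $v_0$.

For $\nu>0$, (9) allows $u=z_k/\|z_k\|$, and condition 3 gives $g^Tu\ne0$. Reversing $\ell_{\{1,3\},m-1}$ leaves the base trajectory and $u$ unchanged, because $\{1,3\}\notin I_{m-1}$. It changes $w$ by a nonzero multiple of $x_1^{m-1}-x_3^{m-1}$. By condition 2, one of the two signs makes $w$ not parallel to $u$. A real shift of $\alpha$ then gives (11).

*Step 4: the loop.* The function $q(\alpha u+w)=\alpha^2+\|w\|^2$ has a simple zero at $\alpha_0=i\|w\|$. If $m=t$, let $\alpha$ traverse a small circle around $\alpha_0$. By (10), $q(z_t)$ has winding number one for small fixed $\tau$.

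If $m<t$, solve $\sigma^2=\alpha^2+\|w\|^2$ for a holomorphic $\alpha(\sigma)$ with $\alpha(0)=\alpha_0$. Put $\zeta:=\alpha(\sigma)u+w$, and let $\sigma$ traverse a circle about zero of radius less than $\beta$. For $m\le j<t$, (6) gives

$$z_{j+1}=z_j+\beta\tau\frac{z_j}{\ell_{e,j}}+\frac\tau N\sum_{n\ge3}\Big(\frac{x_1^j-x_n^j}{\ell_{\{1,n\},j}}-\frac{x_2^j-x_n^j}{\ell_{\{2,n\},j}}\Big).$$

Continue the roots in the sum from their positive values, except that $\ell_{\{2,3\},t-1}$ is reversed. While all points remain within $O(\tau)$ of the base trajectory, each summand is $O(\tau)$, apart from the reversed one, which is $2g+O(\tau)$.

Induction on $j$ now shows that the points do remain that close. It also shows that, uniformly on the circle and for $m\le j<t$,

$$z_j=\tau\,[\sigma+(j-m)\beta]\,\zeta/\sigma+O(\tau^2),\qquad\ell_{e,j}=\tau\,[\sigma+(j-m)\beta]+O(\tau^2).$$

The bracket does not vanish on the circle, so the second formula selects a nonzero, single-valued root. With $c:=(t-m)\beta>0$, the last step gives $z_t=\tau[(\sigma+c)\zeta/\sigma+\beta g]+O(\tau^2)$. Therefore

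$$\tau^{-2}q(z_t)=(\sigma+c)^2+\beta^2+2\beta(\sigma+c)\frac{g^T\zeta}{\sigma}+O(\tau).$$

At $\sigma=0$, the imaginary part of $g^T\zeta$ is $\|w\|\,g^Tu\ne0$. The leading expression thus has a simple pole there. Choosing first the circle and then $\tau$ small, $q(z_t)$ has winding number $-1$.

In both cases, all remaining roots and all $q(X_ta_h)$ with $h\ne e$ stay near nonzero constants. The path is therefore a closed loop in $\mathcal M_t'$ with the required winding numbers. ∎

## APPENDIX D
## PROOF OF PROPOSITION 3

By Lemma 1 and the identity theorem, a holomorphic function on $\mathcal M_k$ that is nonzero somewhere vanishes only for a null set of real $\omega$ on any fixed real branch. This applies to $q(X_ka_e)$ and to the minors of (7). It suffices to verify the assertions at one point of $\mathcal M_k$.

Relabel so that $h=\{1,2\}$, and take orthonormal $u,u'\in\mathbb R^p$. For $\eta>0$, let $Y$ be the centered version of the configuration $x_1=u$, $x_n=\eta nu'$ $(n\ge2)$. Set $X_0=Y$, $\delta=d(Y)$ and $\tau=0$, with positive roots. Then $X_j=Y$ for all $j$, and this configuration is usable. The Jacobian of step $j$ is $H_{I_j}$, where

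$$H_I:=\mathrm{Id}-\frac1N\sum_{e\in I}R_e\langle R_e,\cdot\rangle .$$

By (3), $0\preceq H_I\preceq\mathrm{Id}$. Moreover, $H_IV=0$ exactly when $Va_e$ is parallel to $Ya_e$ for $e\in I$ and vanishes for $e\notin I$.

Such a $V$ is a parallel redrawing [22]: $Va_e=\alpha_eYa_e$ for all $e$. The factors $\alpha_e$ agree on each nondegenerate triangle. Since $Y$ is not collinear, they all agree. Hence $\ker H_E=\operatorname{span}\{Y\}$, and $H_I$ is invertible for $I\ne E$.

*Claim.* For proper subsets $J_1,\dots,J_l$ of $E$ ($l\ge0$) and small $\eta$, the vector $\xi=H_{J_l}^{-1}\cdots H_{J_1}^{-1}Y$ satisfies $\langle\xi,Y\rangle>0$ and $\langle\xi,R_h\rangle>0$.

To prove the claim, let $\eta\to0$. Then $R_{\{1,n\}}\to S_n:=ua_{\{1,n\}}^T$ and $Y\to Y^0:=N^{-1}\sum_{n\ge2}S_n$. The other $R_e$ are constant and orthogonal to every $S_n$. Let $\mathcal K$ be the cone of combinations of the $S_n$ with all coefficients positive. Since $\langle S_n,S_m\rangle>0$ for all $n,m$, each element of $\mathcal K$ has positive inner product with $Y^0$ and with $S_2$.

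Let $H_I^0$ be the limit of $H_I$. If $H_I^0V=0$, the pairs $\{1,n\}$ force the part of $V$ orthogonal to $u$ to vanish. The other pairs force $u^Tv_2=\dots=u^Tv_N$. Thus $\ker H_I^0\subseteq\operatorname{span}\{Y^0\}$. For $I\ne E$ there are two cases.

- If $H_I^0$ is invertible, then $H_I^{-1}\to\sum_{i\ge0}(\mathrm{Id}-H_I^0)^i$. The operator $\mathrm{Id}-H_I^0$ preserves the closure of $\mathcal K$, so the sum preserves $\mathcal K$.
- Otherwise, $H_I^{-1}/\|H_I^{-1}\|$ tends to the orthogonal projector onto $Y^0$, which also preserves $\mathcal K$.

A positive multiple of $\xi$ therefore converges to an element of $\mathcal K$, which proves the claim.

Fix $\eta$ so that the claim holds for all sequences of length at most $k$. Let $\xi_k\ne0$ be orthogonal to the range of $\partial X_k/\partial X_0$, and put $\xi_j:=H_{I_j}\xi_{j+1}$. Then $\xi_0=0$. Let $i$ be the last index with $\xi_i=0$. Necessarily $I_i=E$, and after rescaling $\xi_{i+1}=Y$.

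Proceed upward from $j=i+1$. The claim gives $\langle\xi_j,Y\rangle>0$. For $j<k$ this excludes $I_j=E$, because the range of $H_E$ is orthogonal to $Y$. Hence $\xi_{j+1}=H_{I_j}^{-1}\xi_j$, and the claim applies again. It follows that $\langle\xi_k,X_k\rangle>0$, and that

$$\Big\langle\xi_k,\frac{\partial X_k}{\partial\delta_h}\Big\rangle=\frac1N\sum_{i\le j<k,\ h\in I_j}\langle\xi_{j+1},R_h\rangle>0,$$

where the sum contains $j=i$. No nonzero vector is thus orthogonal to the range of either matrix in (7). ∎

## APPENDIX E
## PROOF OF PROPOSITION 4

There are countably many finite sequences of patterns. By Proposition 3, all iterates are therefore usable for a.e. $\omega$. The local part of the remaining argument is the usual cone estimate and countable covering [14]–[16].

Fix a pattern $s$. Consider active parameters $\bar b$ and a usable $\bar X$ at which $H:=DT_s(\bar X)$ is positive semidefinite with an eigenvalue above one. Let $\mu$ be the least such eigenvalue, and put $\epsilon:=(\mu-1)/4$. Write $V=V^++V^-$ along the eigenvalues above one and those at most one. Choose closed balls $\mathcal U$ about $\bar b$ and $\mathcal B$ about $\bar X$ on which $T_s$ is smooth and $\|DT_s-H\|\le\epsilon$.

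Suppose that two $T_s$-orbits with the same $b\in\mathcal U$ stay in $\mathcal B$, and that their difference satisfies $\|V^+\|\ge\|V^-\|$. The next difference $\tilde V$ then obeys

$$\|\tilde V^+\|\ge(\mu-2\epsilon)\|V^+\|=(1+2\epsilon)\|V^+\|\ge\|\tilde V^-\| .$$

Iterating and using boundedness gives $V=0$. Hence, for fixed $\theta$, the closed set

$$\mathcal T:=\{(\theta,X):b\in\mathcal U,\ T_s^j(X)\in\mathcal B\text{ for all }j\ge0\}$$

meets each translate of the expanding subspace in at most one point. By Fubini's theorem, $\mathcal T$ is null.

Countably many of the interiors of $\mathcal U\times\mathcal B$ cover all such $(\bar b,\bar X)$. Suppose that a run satisfies (R1) and that $\nabla^2F(\bar X)\not\succeq0$. Then $DT(\bar X)=\nabla^2\Phi(\bar X)$ is positive semidefinite with an eigenvalue above one. So $(\theta,X^{(k)})\in\mathcal T$, with $X^{(k)}$ interior to $\mathcal B$, for some $k$ and one of countably many sets $\mathcal T$.

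Fix $\mathcal T$, $k$ and the first $k$ patterns. Recall that a smooth map that is a submersion almost everywhere pulls null sets back to null sets.

If $s_h\ne0$ for some $h$, membership in $\mathcal T$ does not involve $\delta_h$. By Proposition 3, the map sending $\omega$ to $X_k$ and the coordinates of $\theta$ other than $\delta_h$ is a submersion almost everywhere. The runs in question thus form a null set.

If $s=0$, then $T_s(\alpha X)=T_s(X)$ for $\alpha>0$. Each run in question thus has $(\theta,\alpha X_k)\in\mathcal T$ for all $\alpha$ near one. By Proposition 3, $(\omega,\alpha)\mapsto(\theta,\alpha X_k)$ is a submersion almost everywhere, so these pairs $(\omega,\alpha)$ form a null set. Fubini's theorem shows that the corresponding $\omega$ form a null set too. ∎

## APPENDIX F
## PROOF OF PROPOSITION 5

Place $x_1,x_2,x_3$ at the vertices of an equilateral triangle on the horizontal unit circle. Let $x_4=0$ and $x_5=(0,0,1)^T$, and let $\bar X$ be the centered configuration. All residuals are below $1/2$ in magnitude, so RMDS and SMACOF agree near $\bar X$.

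With $v:=(1,1,1,-3,0)^T$, one finds $\Omega=-\frac4{63}vv^T$ and $\bar Xv=0$. By (5), $\bar X$ is critical, and its Hessian form is

$$\mathcal Q(V):=N\langle V,\nabla^2F\,V\rangle=\sum_e\frac{\delta_e}{d_e}\langle R_e,V\rangle^2-\frac4{63}\|Vv\|^2 .$$

The symmetries of the triangle preserve $\mathcal Q$. It therefore splits over the symmetric perturbations and their orthogonal complement.

A symmetric perturbation changes the radius at rate $\alpha$, and the heights of objects 4 and 5 above the triangle at rates $\eta$ and $\zeta$. For it,

$$\mathcal Q=12\alpha^2+\tfrac32(\alpha+\zeta)^2+(\zeta-\eta)^2-\tfrac47\eta^2=\tfrac{27}2\big(\alpha+\tfrac\zeta9\big)^2+\tfrac37\big(\eta-\tfrac{7\zeta}3\big)^2 .$$

The only null direction is $V_0$, given by $(\alpha,\eta,\zeta)=(-1,21,9)$.

On the complement, $Vv$ is horizontal, since its vertical component is an invariant linear functional. For a horizontal unit vector $g$, put $\psi_n:=\frac23g^Tx_n$. Then $\bar X\psi=g$ and $\|\psi\|^2=\frac23$. Write $v\psi^T+\psi v^T=\sum_ew_ea_ea_e^T$. This gives

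$$g^TVv=\sum_ew_ed_e\langle R_e,V\rangle,\qquad\sum_ew_e^2d_e^2=12\|\psi\|^2=8 .$$

By the Cauchy–Schwarz inequality, $\mathcal Q(V)\ge\frac{59-32}{63}\sum_e\langle R_e,V\rangle^2$ on the complement. Hence $\mathcal Q\succeq0$, and its kernel is spanned by $V_0$ and the rotations.

Put $\pi_e:=\langle R_e,V_0\rangle$. The coefficient of $\sigma^3$ in $F(\bar X+\sigma V_0)$ is

$$\frac1{2N}\sum_e\frac{\delta_e\pi_e(\|V_0a_e\|^2-\pi_e^2)}{d_e^2}=\frac3{10}(-525+200)\ne0 .$$

So $\bar X$ is not a local minimum.

It remains to exhibit the open set. Near $\bar X$, factor out rotations by passing to the affine slice orthogonal to the orbit. Use a coordinate $\sigma$ along $V_0$ and coordinates $y$ orthogonal to it. The induced map has eigenvalue one along $V_0$, and eigenvalues in $[0,\mu]$, for some $\mu<1$, in the $y$ directions. The nonzero cubic term allows $\sigma$ to be rescaled so that one step reads

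$$\sigma^+=\sigma-\sigma^2+O(|\sigma|\|y\|+\|y\|^2+|\sigma|^3),\qquad\|y^+\|\le\mu\|y\|+O(\sigma^2+\|y\|^2).$$

Take $\epsilon_1$ small, and then $\epsilon_2$ small. On the open set $\{0<\sigma<\epsilon_2,\ \|y\|<\epsilon_1\sigma\}$,

$$\sigma-\tfrac32\sigma^2\le\sigma^+\le\sigma-\tfrac12\sigma^2,\qquad\|y^+\|<\epsilon_1\sigma^+ .$$

This set is invariant, and on it $\sigma$ decreases to zero at order $1/t$. By Proposition 1, the corresponding runs converge, sublinearly, to rotations of $\bar X$. ∎

## APPENDIX G
## PROOF OF PROPOSITION 6

By scaling, assume $\tau<1/2$. Place the objects on a line at $x=(-2,-1,0,1,2)^T$. For small $\varepsilon>0$, prescribe the forces $\phi_e=d_e-c_e$ as

$$\phi_{23}=\phi_{34}=\tau,\qquad\phi_{13}=\phi_{35}=-\tau,\qquad\phi_{12}=\phi_{45}=\tau-\varepsilon,$$

$$\phi_{14}=\phi_{25}=5\varepsilon,\qquad\phi_{15}=-4\varepsilon,\qquad\phi_{24}=-6\varepsilon .$$

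They are realized by $\delta_e=d_e-2\phi_e$ for pairs containing object 3, and $\delta_e=d_e-\phi_e$ for the others. The former pairs are strictly flagged and the latter are retained. The forces balance at every object, so the configuration is critical.

At $\varepsilon=0$, the matrix $\Omega=\sum_e(\phi_e/d_e)a_ea_e^T$ has quadratic form

$$\tfrac\tau2\big[(\psi_1-2\psi_2+\psi_3)^2+(\psi_3-2\psi_4+\psi_5)^2\big].$$

Its kernel is spanned by $1_N$, $x$ and $(2,1,0,1,2)^T$. The term linear in $\varepsilon$ annihilates the first two vectors and takes the value $4\varepsilon/3$ on the third. For small $\varepsilon$, therefore, $\Omega\succeq0$ with kernel $\operatorname{span}\{1_N,x\}$.

Along the line, $F$ is locally independent of the position of object 3. It is a strictly convex quadratic in the differences of the other four positions. All nearby $\delta$ thus have a nearby segment of collinear critical points, along which object 3 slides. At these points $\Omega$ still annihilates $1_N$ and the position vector, so it remains positive semidefinite of rank three.

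By (5), the Hessian is positive semidefinite, with kernel spanned by the slide and the rotation. Lemma 2 applies to the manifold generated by these two motions. It shows that this manifold consists of local minima and attracts an open set of initializations. None of these minima is strict modulo rigid motions. ∎
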